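# The Exact Load–Straggler Phase Transition of Encoded Projected Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoded optimization protects a distributed computation against slow workers by replacing the data with $m$ random linear combinations, of which $s$ may be missing in each iteration. Experiments with randomly chosen stragglers show a sharp boundary in the $(m,s)$ plane between success and failure of projected gradient descent. In this paper we determine the boundary for learning rates of order $1/m$. It is the hyperbola
$$\frac1m+\frac1{m-s}=\frac1{m_0},$$
where $m_0$ is the number of encoded rows needed to identify the parameter. On one side, the iterates converge at a dimension-free linear rate for every convex regularizer. On the other side, in the sparse limit of $\ell_1$-constrained recovery, they lose all correlation with the parameter even when started close to it. We also show that momentum at the master lowers the required load, down to $m_0$ in the limit. The main tool is a refinement of Gordon's inequality in which neighboring points of a cone share a single distortion budget.

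## 1 Introduction

A synchronous distributed algorithm runs at the speed of its slowest worker. Encoded optimization [2] avoids waiting for such *stragglers*. The data are multiplied once by an encoding matrix, the encoded rows are divided among the workers, and the master uses whichever partial gradients arrive on time.

Avestimehr, Mousavi Kalan and Soltanolkotabi [1] studied this scheme for constrained least squares with a Gaussian encoder. They introduced a minimal computational load $m_0$, the squared Gaussian width of a descent cone, and bounded the convergence rate of projected gradient descent (PGD) in terms of $m_0$, the load $m$, and the number $s$ of straggler rows. They also ran PGD with an $\ell_1$ constraint, learning rate $1/(5m)$, and new random stragglers in each iteration. The outcome [1, Figure 2] is a clear phase transition in $(m,s)$, which they describe as linear. Their theorem does not locate it.

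Where is this transition? Two answers suggest themselves. Every row is eventually used, so perhaps $m>m_0$ is enough. Each iteration sees only $m-s$ rows, so perhaps the condition is $m-s>m_0$. We show that neither is correct. Our contributions are the following.

- We prove that PGD converges at a dimension-free linear rate, for every convex regularizer, whenever $\frac1m+\frac1{m-s}<\frac1{m_0}$ with a fixed margin. The fraction of stragglers can be arbitrarily close to one.
- We prove that this curve cannot be improved, by computing the limiting trajectory of PGD for sparse recovery. Without stragglers the threshold is $2m_0$, which improves the bound $4m_0$ of [3].
- We show that momentum $\beta$ multiplies the straggler term $\frac1{m-s}$ in the sufficient condition by $\frac{1-\beta}{1+\beta}$, with no extra work for the workers.

## 2 Problem formulation

### 2.1 Setting

We observe $X\in\mathbb R^{n\times d}$ and $y=X\theta^*+w$, where $w$ is noise. Prior knowledge is expressed by a convex regularizer $\mathcal R:\mathbb R^d\to\mathbb R$. As in [1], the constraint set is
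$$\mathcal K=\{\theta:\mathcal R(\theta)\le\mathcal R(\theta^*)\},$$
and $\mathcal P$ is the Euclidean projection onto it. We write $\|\cdot\|$ for the Euclidean and spectral norms.

### 2.2 Encoded Iterations with Random Stragglers

The encoder $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries and is drawn once, independently of the data. Let $D_\tau$ be the diagonal matrix with zeros at the rows that straggle in iteration $\tau$ and ones elsewhere. Starting from $\theta_0\in\mathcal K$, the master computes
$$g_\tau=X^TA^TD_\tau A(X\theta_\tau-y),\qquad \theta_{\tau+1}=\mathcal P(\theta_\tau-\mu g_\tau).\tag{2.1}$$

**Definition 1 (Random Stragglers).** The stragglers are *random with toleration* $s<m$ if, conditionally on $A$ and the past, each row straggles with probability $s/m$. We write $p=1-s/m$.

No independence between rows is assumed. The definition covers a uniformly random set of $s$ rows, as in the experiments of [1]. It also covers a uniformly random set of equally loaded workers.

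### 2.3 The Trade-off of Interest

The scale of the learning rate matters. If $w=0$ and $\mu\le\|AX\|^{-2}$, the usual Kaczmarz-type computation [12] gives
$$\mathbb E\|\theta_{\tau+1}-\theta^*\|^2\le\|\theta_\tau-\theta^*\|^2-\mu p\|AX(\theta_\tau-\theta^*)\|^2,$$
where the expectation is over $D_\tau$. Random stragglers then only slow the iteration down. However, for $X=I$ and $d\gg m$ this learning rate is of order $1/d$, and the resulting iteration count grows with the dimension. The fast rates of [1, 3] come from learning rates of order $1/m$. We ask which pairs $(m,s)$ allow convergence at that scale.

## 3 Main Results

Let $\mathcal C$ be the closed cone generated by $\mathcal K-\theta^*$. The Gaussian width of a set $T$ is $\omega(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g$ is standard Gaussian.

**Definition 2 (Minimal Computational Load [1]).** For $\eta>0$, let $m_0=\big(\omega(X\mathcal C\cap\mathbb S^{n-1})+\eta\big)^2$.

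Up to lower-order terms, $m_0$ is the number of Gaussian rows at which the noiseless encoded data start to determine $\theta^*$ within $\mathcal K$ [4, 5].

**Definition 3 (Cone-Restricted Singular Value).** Let $\nu=\inf\{\|Xu\|:u\in\mathcal C\cap\mathbb S^{d-1}\}$. We assume $\nu>0$.

Our first theorem gives convergence on one side of the curve.

**Theorem 1.** *There is a numerical constant $C$ such that the following holds. Let $\delta\in(0,1)$, let the stragglers be random with toleration $s$, and assume*
$$\frac1m+\frac1{m-s}\le\frac{1-\delta}{m_0}.\tag{3.1}$$
*Then, with probability at least $1-45e^{-\eta^2/8}$ over $A$, for every $\theta_0\in\mathcal K$ and every $0<\mu\le e^{-C/\delta}/(m\|X\|^2)$, the iterates (2.1) obey*
$$\mathbb E\|\theta_\tau-\theta^*\|^2\le\Big(1-\frac\delta2\,\mu(m-s)\nu^2\Big)^\tau\|\theta_0-\theta^*\|^2+\frac{112}{\delta^2}\frac{\|w\|^2}{\nu^2}$$
*for all $\tau$. The expectation is over the stragglers.*

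For $X=I$ and the largest permitted learning rate, the contraction factor depends only on $\delta$ and $s/m$.

The second theorem shows that the $\ell_1$ norm attains the curve. For $k$-sparse vectors with $X=I$, $d/k\to\infty$ and $\eta^2=o(k\log(d/k))$, one has $m_0\sim2k\log(d/k)$ [4, 5].

**Theorem 2.** *Let $X=I_d$, $w=0$ and $\mathcal R=\|\cdot\|_1$. Let $\theta^*$ have $k$ nonzero entries, each equal to $\pm1/\sqrt k$. Let the straggler sets be independent, uniformly random sets of $s$ rows. Consider a sequence of problems with*
$$\frac dk\to\infty,\qquad\frac{2k\log(d/k)}m\to\alpha^2\in(0,1),\qquad\frac{m-s}m\to p\in(0,1],$$
*and put $\Lambda=\alpha^2(1+1/p)$, the limit of $m_0\big(\frac1m+\frac1{m-s}\big)$. Fix $t_0\in(0,1]$ and $\gamma>0$, and use $\mu=\gamma/m$.*

*(a) Suppose $p<1$, $\gamma p\le1$ and $\theta_0=(1-t_0)\theta^*$. For each fixed $\tau$, the error $\|\theta_\tau-\theta^*\|$ converges in probability to a number $t_\tau$, given by (4.7)–(4.8) below. If $\Lambda<1$, then $t_\tau\to0$ geometrically. If $\Lambda>1$, then $t_\tau=1$ for all large $\tau$.*

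*(b) Suppose $\Lambda>1$, with no further restriction on $p$ or $\gamma$. There are starting points $\theta_0\in\mathcal K$, depending on $A$, with $\|\theta_0-\theta^*\|\to t_0$, for which the limits $t_\tau$ exist and equal $1$ for all large $\tau$.*

*Whenever $t_\tau=1$, we have $\|\theta_\tau\|\to0$ in probability.*

**Remark 1 (Computational Load vs. Straggler Toleration).** The critical load is
$$m^*(s)=m_0+\frac s2+\sqrt{m_0^2+\frac{s^2}4}.$$
It starts at $2m_0$, where an additional straggler costs half a row, and approaches the line $m_0+s$ for large $s$. This is consistent with the nearly linear boundary reported in [1]. For $m_0+s<m<m^*(s)$, the rows received in a single iteration already determine $\theta^*$, yet PGD can move away from it.

**Remark 2 (Related Work).** The theorem of [1] allows adversarial stragglers and nonconvex regularizers, so it also applies here. Its contraction factor is below one only if $m-s>16m_0$ and $s<0.024\,m$. The guarantees of [2] require at least $n$ surviving rows.

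For $s=0$, Oymak, Recht and Soltanolkotabi [3, Theorems 2.3 and 2.4] obtain a dimension-dependent rate for $m>m_0$ and a dimension-free rate for $m>4m_0$. Their experiments indicate that $4$ is sharp for their choice of learning rate. Theorems 1 and 2(b) show that the best constant over learning rates of order $1/m$ is $2$.

Iterative thresholding is known empirically to need more measurements than $\ell_1$ minimization [9]. The scalar recursion behind Theorem 2 is in the spirit of state evolution [10]. Dynamical mean-field theory describes mini-batch gradient methods when $m$ and $d$ are proportional [11], whereas here $m/d\to0$.

**Remark 3 (Scope).** The curve is exact as a guarantee over all convex regularizers. Particular constraints, such as subspaces, can do better. Theorem 2 takes the sparse limit with the number of iterations fixed, and we do not claim numerical agreement with the finite experiment of [1]. We also do not claim that the factor $e^{-C/\delta}$ in Theorem 1 is optimal.

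The master can move the curve by remembering past gradients. Consider the momentum iteration
$$\bar g_\tau=\beta\bar g_{\tau-1}+g_\tau,\qquad\theta_{\tau+1}=\mathcal P(\theta_\tau-\mu\bar g_\tau),\qquad\bar g_{-1}=0.\tag{3.2}$$

**Theorem 3.** *Let $\beta\in[0,1)$ and $\delta\in(0,1)$. Let the stragglers be random with toleration $s$, and assume*
$$\frac1m+\frac{1-\beta}{1+\beta}\cdot\frac1{m-s}\le\frac{1-\delta}{m_0}.\tag{3.3}$$
*There are $c,C>0$, depending only on $\delta$, $\beta$ and $p$, such that with probability at least $1-45e^{-\eta^2/8}$ over $A$, for every $\theta_0\in\mathcal K$ and $0<\mu\le c/(m\|X\|^2)$, the iterates (3.2) obey*
$$\mathbb E\|\theta_\tau-\theta^*\|^2\le C(1-c\mu m\nu^2)^\tau\|\theta_0-\theta^*\|^2+C\frac{\|w\|^2}{\nu^2}\qquad\text{for all }\tau.$$

**Remark 4 (Momentum vs. Computational Load).** The choice $\beta=s/(2m-s)$ restores the straggler-free load $2m_0$. Taking $\beta$ close to one gives a dimension-free rate at any fixed ratio $m/m_0>1$ and any fixed straggler fraction below one. This limiting load is optimal, since $m_0$ rows are needed to identify $\theta^*$. We do not prove a converse for each fixed $\beta>0$.

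## 4 Proofs

We use Gordon's inequality [6] in the following form. Its derivation is recalled in the Appendix.

**Lemma 1.** *Let $(x_i)$ be a family of vectors with $\|x_i\|\le\varrho$, let $b_i\in\mathbb R$, and let $t\ge0$. Then*
$$\mathbb P\Big\{\exists i:\big|\|Ax_i\|-\sqrt m\|x_i\|\big|>b_i+\varrho t\Big\}\le4\,\mathbb P\big\{\exists i:\langle g,x_i\rangle>b_i\big\}+4e^{-t^2/2}.$$

Lemma 1 places the image of each unit vector of $X\mathcal C$ within $\sqrt{m_0}$ of some point of the sphere of radius $\sqrt m$. The next lemma says that the same point serves for a whole neighborhood, at almost no extra cost. It is proved in the Appendix.

**Lemma 2 (Common Centers).** *Let $m_0\le m$ and $\varepsilon\in(0,1)$. There is $L\le e^{C/\varepsilon}$, with $C$ numerical, such that the following holds with probability at least $1-44e^{-\eta^2/8}$. Every $z\in X\mathcal C$ has a center $a\in\mathbb R^m$, depending only on $z$ and $A$, with $\|a\|=\|z\|$ and*
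$$\Big\|\frac{Ax}{\sqrt m}-a\Big\|\le(1+\varepsilon)\sqrt{\frac{m_0}m}\,\|z\|+L\|x-z\|\qquad\text{for all }x\in X\mathcal C.$$

Throughout this section we rescale $X$ and $w$ so that $\|X\|=1$, and set
$$B=A/\sqrt m,\quad\gamma=\mu m,\quad h_\tau=\theta_\tau-\theta^*,\quad\Delta_\tau=h_\tau-h_{\tau-1},\quad v_\tau=BXh_\tau,\quad\tilde v_\tau=v_\tau-Bw.$$
Both (2.1) and (3.2) take the form $\theta_{\tau+1}=\mathcal P(\theta_\tau-\gamma X^TB^Tu_\tau)$, where $u_\tau=\beta u_{\tau-1}+D_\tau\tilde v_\tau$, with $\beta=0$ for (2.1). The optimality condition of the projection, tested at $\theta^*$, gives
$$\|h_{\tau+1}\|^2\le\|h_\tau\|^2-\|\Delta_{\tau+1}\|^2-2\gamma\langle u_\tau,v_{\tau+1}\rangle.\tag{4.1}$$
We write $\mathbb E_\tau$ for the expectation over $D_\tau$ given $A$ and the past.

For Theorems 1 and 3 we take $\varepsilon=\delta/7$, so that $(1+\varepsilon)^3\le1+\delta/2$. We work on the event that Lemma 2 holds and $\|Bw\|\le2\|w\|$. Since $\eta^2\le m_0\le m$, this event has probability at least $1-45e^{-\eta^2/8}$.

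### 4.1 Proof of Theorem 1

Let $a$ be the center of $Xh_\tau$. It does not depend on $D_\tau$, although $v_{\tau+1}$ does. We have
$$-2\langle u_\tau,v_{\tau+1}\rangle\le\|u_\tau\|^2-2\langle u_\tau,a\rangle+\|v_{\tau+1}-a\|^2.$$
Since $D_\tau^2=D_\tau$ and $\mathbb E_\tau D_\tau=pI$, it follows that
$$-2\,\mathbb E_\tau\langle u_\tau,v_{\tau+1}\rangle\le p\|\tilde v_\tau-a\|^2+\mathbb E_\tau\|v_{\tau+1}-a\|^2-p\|a\|^2.\tag{4.2}$$
Lemma 2 and the inequality $(x+y)^2\le(1+\varepsilon)x^2+2y^2/\varepsilon$ give
$$\|\tilde v_\tau-a\|^2\le\Big(1+\frac\delta2\Big)\frac{m_0}m\|a\|^2+\frac8\varepsilon\|w\|^2,$$
$$\|v_{\tau+1}-a\|^2\le\Big(1+\frac\delta2\Big)\frac{m_0}m\|a\|^2+\frac{2L^2}\varepsilon\|\Delta_{\tau+1}\|^2.$$
Condition (3.1) says exactly that $(1+p)m_0/m\le(1-\delta)p$. The resulting coefficient of $\|a\|^2$ in (4.2) is therefore at most $-\delta p/2$.

Take the constant in the theorem large enough that $\gamma\le\varepsilon/(2L^2)$. Then (4.1) absorbs the term in $\Delta_{\tau+1}$, and
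$$\mathbb E_\tau\|h_{\tau+1}\|^2\le\|h_\tau\|^2-\frac{\delta\gamma p}2\|Xh_\tau\|^2+\frac{56\gamma p}\delta\|w\|^2.$$
Using $\|Xh_\tau\|\ge\nu\|h_\tau\|$ and iterating proves the theorem. ∎

### 4.2 Proof of Theorem 2

Here $o(1)$ denotes a number or vector whose norm tends to zero in probability, uniformly over $\theta\in\mathcal K$ where relevant. Put $\lambda=\sqrt{2\log(d/k)}$. Then $k/m\to0$ and $\lambda\sqrt{k/m}\to\alpha$.

**Step 1: Gaussian estimates.** For $g\sim\mathcal N(0,I_d)$ let $\Gamma^2=\sum_i(|g_i|-\lambda)_+^2$. Then $\mathbb E\Gamma^2\le de^{-\lambda^2/2}=k$, and
$$|\langle g,x\rangle|\le\lambda\|x\|_1+\Gamma\|x\|\qquad\text{for all }x.\tag{4.3}$$
Apply Lemma 1 to the set $\{x:\lambda\|x\|_1+\sqrt m\|x\|\le\sqrt m\}$, with $b=\sqrt m$, $\varrho=1$ and $t=m^{1/4}$. By homogeneity, with probability tending to one,
$$\|Bx\|\le3\|x\|+(\alpha+o(1))\|x\|_1/\sqrt k\qquad\text{for all }x.\tag{4.4}$$

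Write $\theta\in\mathcal K$ as $\theta=c\,\theta^*+\xi$ with $\xi\perp\theta^*$. The part of $\theta$ on the support of $\theta^*$ has $\ell_1$ norm at least $\sqrt k|c|$. Hence $|c|\le1$, and the part of $\xi$ off the support has $\ell_1$ norm at most $\sqrt k(1-|c|)$. Using Cauchy–Schwarz on the support, we obtain from (4.3) and (4.4)
$$\frac{|\langle g,\xi\rangle|}{\sqrt m}\le\alpha(1-|c|)+o(1)(1+\|\xi\|),\qquad\|B\xi\|\le\alpha(1-|c|)+5\|\xi\|+o(1).\tag{4.5}$$

The first bound is nearly attained by a short vector. Choose $m$ disjoint blocks of $\lfloor(d-k)/m\rfloor$ coordinates off the support. In each block, find the coordinate $i$ with the largest $|g_i|$ and set $z_i=-\operatorname{sign}(g_i)\sqrt k/m$. Set all other entries of $z$ to zero. Since $\log(d/m)\sim\log(d/k)$, each block maximum has mean $(1+o(1))\lambda$ and variance at most one. Thus
$$\|z\|_1=\sqrt k,\qquad\|z\|=\sqrt{k/m}\to0,\qquad\langle g,z\rangle/\sqrt m=-\alpha+o(1).\tag{4.6}$$

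**Step 2: an idealized sequence.** Let $a=-B\theta^*$, so that $\|a\|=1+o(1)$. Define $e_{-1}=0$ and
$$e_\tau=\frac{D_\tau(a-\alpha e_{\tau-1})}{\|D_\tau(a-\alpha e_{\tau-1})\|}.$$
Define scalars by $r_0=1$, $y_0=\sqrt p$ and
$$r_{\tau+1}=\sqrt{1+\alpha^2-2\alpha y_\tau},\qquad y_{\tau+1}=\sqrt p\,\frac{1-\alpha y_\tau}{r_{\tau+1}},\tag{4.7}$$
$$t_{\tau+1}=\min\Big\{1,\ t_\tau\big(1+\gamma\sqrt p\,r_\tau(\alpha-y_\tau)\big)\Big\}.\tag{4.8}$$
By induction $0<y_\tau\le\sqrt p$, $r_\tau\ge1-\alpha$ and $\sqrt p\,r_\tau y_\tau\le p$. In particular $t_\tau>0$ when $\gamma p\le1$.

For each fixed $\tau$ we claim that
$$\|D_\tau(a-\alpha e_{\tau-1})\|=\sqrt p\,r_\tau+o(1),\qquad\langle e_\tau,a\rangle=y_\tau+o(1).$$
Suppose this holds at earlier times. With high probability, the entries of $b=a-\alpha e_{\tau-1}$ then satisfy $|b_i|\le C_\tau|a_i|$. So the conditional variances of $\langle D_\tau b,b\rangle$ and $\langle D_\tau b,a\rangle$ are $O(\sum_ia_i^4)=o(1)$. Their conditional means are $pr_\tau^2+o(1)$ and $\sqrt p\,r_\tau y_\tau+o(1)$, which proves the claim.

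**Step 3: PGD follows the idealized sequence.** We show by induction that
$$\theta_\tau=(1-t_\tau)\theta^*+o(1),\qquad v_\tau=t_\tau(a-\alpha e_{\tau-1})+o(1).\tag{4.9}$$
This holds at $\tau=0$. If it holds at $\tau$, then $u_\tau=\ell e_\tau+o(1)$ with $\ell=\sqrt p\,r_\tau t_\tau>0$. The next iterate minimizes
$$\Phi(\theta)=\tfrac12\|\theta-\theta_\tau\|^2+\gamma\langle u_\tau,B\theta\rangle$$
over $\mathcal K$. By (4.9) and the second bound in (4.5),
$$\Phi(\theta)=\varphi(c)+\tfrac12\|\xi\|^2+\gamma\ell\,G(\theta)+o(1)(1+\|\xi\|),$$
where
$$\varphi(c)=\tfrac12(c-1+t_\tau)^2-\gamma\ell\big(cy_\tau+\alpha(1-|c|)\big),\qquad G(\theta)=\langle e_\tau,B\xi\rangle+\alpha(1-|c|).$$
The function $\varphi$ is $1$-strongly convex, and $\varphi(-c)\ge\varphi(c)$ for $c\ge0$. Its minimizer on $[-1,1]$ is therefore $c_*=1-t_{\tau+1}$, by (4.8).

The vector $e_\tau$ depends only on $B\theta^*$ and the straggler sets. It is thus independent of the restriction of $B$ to the orthogonal complement of $\theta^*$. On that complement we may write $\langle e_\tau,B\xi\rangle=\langle g,\xi\rangle/\sqrt m$ with $g$ standard Gaussian. By (4.5),
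$$G(\theta)\ge-o(1)(1+\|\xi\|).$$
By (4.6), the feasible point $c_*\theta^*+(1-c_*)z$ has $\Phi=\varphi(c_*)+o(1)$. At the minimizer $\theta_{\tau+1}$ we consequently have
$$\tfrac12(c-c_*)^2+\tfrac12\|\xi\|^2+\gamma\ell\,G\le o(1)(1+\|\xi\|).$$
Hence $c-c_*$, $\xi$ and $G$ are all $o(1)$. In particular
$$\langle e_\tau,B\xi\rangle=-\alpha t_{\tau+1}+o(1),\qquad\|B\xi\|\le\alpha t_{\tau+1}+o(1),$$
where the second estimate is (4.5). Together these force $B\xi=-\alpha t_{\tau+1}e_\tau+o(1)$. Since $v_{\tau+1}=(1-c)a+B\xi$, we obtain (4.9) at $\tau+1$.

**Step 4: the scalar recursion.** Write (4.7) as $y_{\tau+1}=f(y_\tau)$. Put $r=\sqrt{1+\alpha^2-2\alpha y}$ and $y_*=\sqrt{p(1-\alpha^2)}$. Direct expansion gives
$$f(y)=\frac{\sqrt p}2\Big(r+\frac{1-\alpha^2}r\Big),\qquad f(y)^2=y_*^2+\frac{p\alpha^2(\alpha-y)^2}{r^2}.\tag{4.10}$$
Thus $y_\tau\ge y_*$ for all $\tau$. Moreover, $y_*-\alpha$ has the same sign as $1-\Lambda$.

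If $\Lambda<1$, the factor multiplying $t_\tau$ in (4.8) is at most $1-\gamma\sqrt p(1-\alpha)(y_*-\alpha)$. So $t_\tau\to0$ geometrically.

Now let $\Lambda>1$. On $[\alpha,1]$ the difference $y-f(y)$ is a concave function of $r$, by (4.10). Its endpoint values $\alpha-y_*$ and $1-\sqrt p$ are positive. It is therefore bounded below by a positive constant, and $y_\tau$ enters $[y_*,\alpha]$ after finitely many steps.

On $[y_*,\alpha]$ the function $f$ is decreasing. At $y=y_*$ we have $r^2=(\alpha-y_*)^2+1-y_*^2\ge\alpha^2$. Hence
$$y_*^2\le f(y)^2\le y_*^2+(\alpha-y_*)^2<\alpha^2\qquad\text{for }y\in[y_*,\alpha].\tag{4.11}$$
From then on $\alpha-y_\tau$ stays bounded away from zero. By (4.8), $t_\tau$ grows geometrically until it equals $1$, and it remains there. This proves (a).

**Step 5: proof of (b).** Start at $(1-t_0)\theta^*$ and perform one preliminary iteration that uses only the first $\lceil\alpha^2m\rceil$ rows. Steps 2 and 3 apply to this iteration with $\alpha^2$ in place of $p$, by the law of large numbers. They give $y_0=\alpha$ and $t_1=t_0$. Take the resulting point as the starting point.

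Inequality (4.11), which does not need $p<1$, now applies immediately. Thus $t_\tau$ is nondecreasing, and so positive, for every $\gamma>0$. The induction in Step 3 goes through, and $t_\tau$ reaches $1$ as before. The last assertion of the theorem follows from (4.9). ∎

### 4.3 Proof of Theorem 3

Set $N=\frac{1+\beta}{1-\beta}$ and $K=1+\beta+pN\beta$. Condition (3.3) reads $(1+pN)m_0/m\le(1-\delta)pN$. For any $a$ determined before iteration $\tau$,
$$\mathbb E_\tau\|u_\tau-a\|^2=\|\beta u_{\tau-1}-a\|^2+2p\langle\beta u_{\tau-1}-a,\tilde v_\tau\rangle+p\|\tilde v_\tau\|^2.$$
Expanding the squares yields the identity
$$\begin{aligned}2K\langle u_{\tau-1},\tilde v_\tau\rangle={}&N\big(\mathbb E_\tau\|u_\tau-a\|^2-\|u_{\tau-1}-a\|^2\big)+\|(1+\beta)u_{\tau-1}+\tilde v_\tau-a\|^2\\&+pN\|a\|^2-(1+pN)\|\tilde v_\tau-a\|^2.\end{aligned}\tag{4.12}$$

We use one center for a window $j<\tau\le j+W$, whose length is chosen below. Let $a$ be the center of $Xh_j$, and put
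$$\Sigma=\sum_{\tau=j+1}^{j+W}\|\Delta_\tau\|^2,\qquad Q=W\Sigma+\|w\|^2.$$
Until $W$ is chosen, constants depend only on $\delta,\beta,p$ and not on $W$. Since $\|h_\tau-h_j\|^2\le W\Sigma$, Lemma 2 gives
$$\|\tilde v_\tau-a\|^2\le\Big(1+\frac\delta2\Big)\frac{m_0}m\|a\|^2+CQ\le\|a\|^2+CQ.\tag{4.13}$$
The second line of (4.12) is therefore at least $\frac\delta2pN\|a\|^2-CQ$. Also, by (4.13),
$$\|u_{\tau-1}\|^2\le2\|(1+\beta)u_{\tau-1}+\tilde v_\tau-a\|^2+2\|a\|^2+CQ.$$
Combining these bounds and applying Young's inequality to $\langle u_{\tau-1},Bw\rangle$, we get
$$2K\langle u_{\tau-1},v_\tau\rangle\ge N\big(\mathbb E_\tau\|u_\tau-a\|^2-\|u_{\tau-1}-a\|^2\big)+c_1\big(\|u_{\tau-1}\|^2+\|a\|^2\big)-CQ.$$

Sum over the window and take expectations. The first term telescopes to
$$N\,\mathbb E\big[\|u_{j+W}\|^2-\|u_j\|^2-2\langle u_{j+W}-u_j,a\rangle\big].$$
By (4.13), $\|u_{j+W}\|\le\|u_{j+W-1}\|+2\|a\|+C\sqrt Q$. Hence
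$$2N|\langle u_{j+W}-u_j,a\rangle|\le\frac{c_1}4\big(\|u_j\|^2+\|u_{j+W-1}\|^2\big)+C_1\|a\|^2+CQ.$$
Choose $W\ge2$ with $c_1W\ge C_1+c_1$. Then
$$2K\sum_{\tau=j+1}^{j+W}\mathbb E\langle u_{\tau-1},v_\tau\rangle\ge\mathbb E\Big[N\big(\|u_{j+W}\|^2-\|u_j\|^2\big)+\frac{c_1}2\big(\|u_j\|^2+\|Xh_j\|^2\big)-CWQ\Big].$$

Insert this into the sum of (4.1) over the window. For $\gamma$ below a small constant, the term $-\Sigma$ from (4.1) absorbs the part of $Q$ containing $\Sigma$. With $\mathcal E_j=\mathbb E\big[\|h_j\|^2+\frac{\gamma N}K\|u_j\|^2\big]$, and since $\nu\le1$, we obtain
$$\mathcal E_{j+W}\le(1-c\gamma\nu^2)\,\mathcal E_j+C\gamma\|w\|^2\qquad\text{for all }j\ge0.\tag{4.14}$$

It remains to bound the first $W$ terms. Lemma 2 gives $\|v_\tau\|\le3\|h_\tau\|$. By (4.1) and the definition of $u_\tau$,
$$\|h_\tau\|\le\|h_{\tau-1}\|+6\gamma\|u_{\tau-1}\|,\qquad\|u_\tau\|\le\|u_{\tau-1}\|+3\|h_\tau\|+2\|w\|.$$
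Thus $\mathcal E_j\le C(\|h_0\|^2+\|w\|^2)$ for $j<W$. Iterating (4.14) and adjusting the constants proves the theorem. ∎

## 5 Appendix

### Proof of Lemma 1

Let $g_0\in\mathbb R$, $g'\in\mathbb R^m$ and $g\in\mathbb R^n$ be standard Gaussian, independent of each other and of $A$. Gordon's comparison [6, Lemma 3.1] states that, for any thresholds $\lambda_i$,
$$\mathbb P\big\{\exists i:\|Ax_i\|+g_0\|x_i\|<\lambda_i\big\}\le\mathbb P\big\{\exists i:\|g'\|\|x_i\|+\langle g,x_i\rangle<\lambda_i\big\}.$$
The same inequality holds with both signs $<$ replaced by $>$. This is Slepian's inequality for the processes $\langle u,Ax\rangle+g_0\|x\|$ and $\|x\|\langle g',u\rangle+\langle g,x\rangle$ with $u\in\mathbb S^{m-1}$. They have equal variances, and their covariances differ by $(\|x\|\|x'\|-\langle x,x'\rangle)(1-\langle u,u'\rangle)\ge0$.

Conditioning on the sign of $g_0$ removes the term $g_0\|x_i\|$ at the cost of a factor $2$. Take $\lambda_i=\sqrt m\|x_i\|\mp(b_i+\varrho t)$ and use the chi-square bounds $\mathbb P\{\pm(\|g'\|-\sqrt m)>t\}\le e^{-t^2/2}$. Adding the two estimates proves the lemma. ∎

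### Proof of Lemma 2

We cover $T=X\mathcal C\cap\mathbb S^{n-1}$ by small patches. As in the Dvoretzky–Milman theorem, a patch $P$ is mapped into a ball of radius about $\omega(P)$. We show that the center of this ball lies within about $\omega(T)-\omega(P)$ of the sphere, so the two errors add up to $\omega(T)$. The patches come from chaining levels beyond $2^j\approx m$, a division of scales also used in [8].

**Patches.** The majorizing measure theorem [7, Theorem 2.4.1] provides a numerical constant $C_0\ge1$ and sets $T_j\subset T$ with $|T_j|\le2^{2^j}$ such that
$$\sum_{j\ge0}2^{j/2}\operatorname{dist}(z,T_j)\le C_0\,\omega(T)\qquad\text{for all }z\in T.\tag{5.1}$$
Let $j_0$ be the least integer with $2^{j_0}\ge m$. Set
$$J=\lceil14C_0/\varepsilon\rceil,\qquad\zeta=C_0\sqrt{m_0}/J,\qquad\rho_j=2^{-j/2}\zeta.$$
For $j_0\le j<j_0+J$ and $c\in T_j$, the *patch* with base point $c$ at level $j$ is
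$$P=\{x\in T:\|x-c\|\le2\rho_j\}.$$
For each $z\in T$, one of these $J$ levels contributes at most $\zeta$ to (5.1), so $\operatorname{dist}(z,T_j)\le\rho_j$ at that level. Some patch therefore contains every point of $T$ within distance
$$\rho:=2^{-J/2}\zeta/\sqrt m$$
of $z$. For union bounds we use $\sum_{j\ge j_0}2^{2^j}e^{-2^{j+1}}\le2e^{-m}$.

**The image of a patch.** Let $t_j=2\cdot2^{j/2}$. The function $g\mapsto\sup_{x\in P}\langle g,x-c\rangle$ is $2\rho_j$-Lipschitz and has mean $\omega(P)$. In each direction, it deviates from its mean by more than $2\rho_jt_j=4\zeta$ with probability at most $e^{-2^{j+1}}$.

Apply Lemma 1 to $P-c$ with $b=\omega(P)+4\zeta$, $\varrho=2\rho_j$ and $t=t_j$, and note that $2\rho_j\sqrt m\le2\zeta$. Except with probability $16e^{-m}$, all patches satisfy
$$\sup_{x\in P}\|A(x-c)\|\le\omega(P)+10\zeta.\tag{5.2}$$

**The image of a base point.** For every patch,
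$$\langle g,c\rangle+\sup_{x\in P}\langle g,x-c\rangle\le\sup_{x\in T}\langle g,x\rangle.$$
Use the lower deviation bound above on the left and Gaussian concentration on the right. Except with probability $2e^{-m}+e^{-\eta^2/8}$, all patches satisfy
$$\langle g,c\rangle\le b_P:=\omega(T)+\eta/2-\omega(P)+4\zeta.$$
Now apply Lemma 1 to the family of base points, with these offsets, $\varrho=1$ and $t=\eta/2$. Except with probability $8e^{-m}+8e^{-\eta^2/8}$, all patches satisfy
$$\big|\|Ac\|-\sqrt m\big|\le\sqrt{m_0}-\omega(P)+4\zeta.\tag{5.3}$$
Let $a_P=Ac/\|Ac\|$. When we add (5.2) and (5.3), the width $\omega(P)$ cancels:
$$\|Ax-\sqrt m\,a_P\|\le\sqrt{m_0}+14\zeta\le(1+\varepsilon)\sqrt{m_0}\qquad\text{for all }x\in P.\tag{5.4}$$
In particular $\|Ax\|\le3\sqrt m$ on $T$.

**Extension to the cone.** Apply Lemma 1 to $T-T$ with $b=2\omega(T)+\eta$, $\varrho=2$ and $t=\eta/2$. Except with probability $12e^{-\eta^2/8}$,
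$$\|A(x-z)\|\le\sqrt m\|x-z\|+2\sqrt{m_0}\qquad\text{for all }x,z\in T.\tag{5.5}$$
Given $z\in T$, let $a=a_P$ for the first patch that contains its $\rho$-neighborhood in $T$. Let $x\in T$. If $\|x-z\|\le\rho$, we use (5.4) at $x$. Otherwise we use (5.4) at $z$, together with (5.5) and the bound $2\sqrt{m_0}\le2\sqrt{m_0}\|x-z\|/\rho$. In both cases
$$\Big\|\frac{Ax}{\sqrt m}-a\Big\|\le(1+\varepsilon)\sqrt{\frac{m_0}m}+L_1\|x-z\|,\qquad L_1=1+2J\,2^{J/2}.$$

For general $x\in X\mathcal C$, write $x=\|x\|\hat x$ with $\hat x\in T$. Then $\|\hat x-z\|\le2\|x-z\|$ and $\|Ax-A\hat x\|\le3\sqrt m\|x-z\|$. This proves the claim for unit vectors $z$, with $L=3+2L_1\le e^{C/\varepsilon}$. Other nonzero $z$ follow by homogeneity, and for $z=0$ we take $a=0$. Since $\eta^2\le m$, the total failure probability is at most $24e^{-m}+20e^{-\eta^2/8}\le44e^{-\eta^2/8}$. ∎
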